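# The Wisdom of Wrong Crowds: Task Assignment Makes Performance Constraints Decodable in Polynomial Time at the Optimal Non-adaptive Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Kawase, Baba and Kashima (2020) proposed to infer the true answers to $M$ questions by requiring that they reproduce the known scores of the workers. They showed that $M\ln M$ workers suffice if the questions are binary, the scores are exact, and every worker errs on a uniformly random set of questions. We determine the number of workers needed when the requester may decide in advance who answers which question. For a fixed number $K$ of choices, the exact scores of $(2+\varepsilon)M\ln K/\ln M$ workers yield all true answers in polynomial time with high probability. For binary questions, the workers' answers may be **completely arbitrary**, provided that they do not depend on the assignment. For $K\ge3$, it suffices that the answers are also independent and that each is correct with probability at least a positive constant, however small.

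More generally, let the scores carry adversarial errors of size $\sigma\le M^\gamma$ with $\gamma<1/2$, and let a prior with log-loss at most $H$ per question be given. Then $\left(\frac{2H}{1-2\gamma}+\varepsilon\right)M/\ln M$ workers yield all but $O(\sigma^2)$ answers. For $H\le\ln K$, no non-adaptive method improves this constant on a crowd that guesses at random, or even on a crowd whose answers it dictates.

## 1 Introduction

Most methods for aggregating crowd answers trust agreement among workers. They fail on difficult questions, where a shared misconception makes a wrong answer popular. The *performance constraint* of Li et al. [2020] uses different evidence: the true answers must reproduce each worker's score. With exact scores, it recovered every answer in their six datasets, on all of which majority voting performed poorly.

Their theorem does not cover the situation that motivated the method. It assumes that workers err independently on uniformly random questions, which excludes shared misconceptions. It also says nothing about inaccurate scores, or about *performance regularization*, the combination of the constraint with a statistical prediction. This leaves a basic question open: how many scores does an efficient algorithm need when the answers themselves cannot be trusted?

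A small example shows both the obstacle and the remedy. Three workers would give identical answers to four binary questions. If each is asked everything, their scores supply only one equation. Now assign them the sets $\{1,2\}$, $\{1,3\}$ and $\{2,3,4\}$, and let $c_j\in\{0,1\}$ indicate whether the common answer to question $j$ is correct. The three scores add up to $2(c_1+c_2+c_3)+c_4$. The parity of this sum gives $c_4$, and the other values follow by elimination.

This is a classical coin-weighing trick. Its large-scale versions require control over the coefficients of the equations. A requester controls only which questions occur in each equation, and the crowd supplies the coefficients.

We show that this loss of control costs nothing to first order. Assume that $K$ is fixed, that the answers do not depend on the assignment, and, if $K\ge3$, that the condition of Section 2 holds. Then there is a random assignment, with a polynomial-time decoder, in which each score accurate to within $M^\gamma$ removes almost $(\frac12-\gamma)\ln M$ nats of log-loss (Theorem 1). This matches the entropy bound (Theorem 2). If the answers are independent and each is correct with at least constant probability, the ranking of the workers by number of correct answers, with ties, can replace the exact scores (Corollary 1).

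The method has three ingredients.

1. Questions are assigned at very unequal rates, so that they can be decoded from the most frequent to the least frequent.
2. A small set of pilot questions, answered by all main workers, lets us project out the systematic behavior of the crowd without modeling it.
3. Messages are passed between large groups arranged in a graph of high girth, which gives exact independence in the analysis.

## 2 Problem Setting

There are $M$ questions with $K$ options each, and $N$ workers. The true answer to question $j$ is a one-hot vector $g_j\in\{0,1\}^K$, and we call $g=(g_j)_j$ the *key*. The one-hot vector $r_{ij}$ is the answer that worker $i$ would give to question $j$ if asked.

The requester draws an *assignment* $B\in\{0,1\}^{N\times M}$ independently of these answers. She observes $r_{ij}$ whenever $B_{ij}=1$, together with the scores

$$y_i=\sum_j B_{ij}\,r_{ij}^\top g_j+\xi_i .$$

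The errors $\xi_i$ may be chosen with knowledge of everything else. Put $\sigma=\max_i|\xi_i|$. When all $B_{ij}=1$ and $\sigma=0$, this is the constraint of Li et al.

For $\lambda\in(0,1]$, a **$\lambda$-crowd** is one in which the $r_{ij}$ are independent, with arbitrary unknown distributions, and

$$P(\text{worker } i \text{ answers question } j \text{ correctly or with option } k)\ge\lambda \tag{1}$$

for all $i,j$ and every wrong option $k$.

- For $K=2$, every deterministic table of answers is a $1$-crowd. By conditioning, our results therefore cover every joint distribution of answers.
- For $K\ge3$, condition (1) holds if each answer is correct with probability at least $\lambda$. For example, every worker may choose the same distractor 99% of the time. Dependence through latent variables is allowed if the definition holds conditionally on them.

The requester also holds a *prior*. It consists of probability vectors $\pi_j$, fixed before the assignment is drawn, with log-loss

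$$\frac1M\sum_j\ln\frac1{\pi_j^\top g_j}\le H. \tag{2}$$

The uniform prior always has $H=\ln K$. A better prior may come from any aggregation method applied to earlier data, and it need not be calibrated.

All limits are as $M\to\infty$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm.

## 3 Performance Constraint with Task Assignment

### 3.1 The Assignment

Fix $\gamma\in[0,1/2)$ and small constants $a,\eta>0$ with $32a<1-2\gamma$ and $\eta<1/4$. Put

$$\delta=M^{-4a},\qquad v_+=\delta^4,\qquad v_-=2^{-S}v_+,$$

where $S$ is the largest integer with $Mv_-\ge M^{2\gamma}\delta^{-4}$. Then

$$L:=\ln(v_+/v_-)=(1-2\gamma-32a+o(1))\ln M.$$

Let $D$ be a prime in $[\ln^2M,\,2\ln^2M]$, and set $T=\lceil(\ln D)/\eta\rceil$ and $Q=D^{2T+3}$. For every prime power $q$ and odd $k\ge3$, Lazebnik and Ustimenko [1995] construct a $q$-regular bipartite graph with $q^k$ vertices on each side and girth at least $k+5$. We take $q=D$ and $k=2T+3$. The vertices on one side are *worker groups* $I$, those on the other side are *question groups* $J$, and $\partial$ denotes a neighborhood.

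There are

$$N_1=\left\lceil\frac{2HM}{(1-3\eta)L}\right\rceil$$

*main workers*. All of the following random choices are independent.

1. Each question joins the *pilot set* $P$ with probability $\delta^2$. Every main worker is assigned all of $P$.
2. Each main worker joins a uniformly random worker group. Each question outside $P$ joins a uniformly random question group.
3. Each $j\notin P$ draws $v_j\in[v_-,v_+]$ with density $1/(Lv_j)$. Define $\rho_j\le1/2$ by $\rho_j(1-\rho_j)=v_j$. Each worker in a group adjacent to the group of $j$ is assigned $j$ with probability $\rho_j$.
4. Define the *layers* $F_s=\{j\notin P:2^{-s}v_+<v_j\le2^{1-s}v_+\}$ for $s=1,\dots,S$. Each set $F\in\{P,F_1,\dots,F_S,[M]\}$ gets its own *pool* of $N_0=\lceil M^{1-a}\rceil$ further workers. Each of them is assigned each question of $F$ with probability $1/2$.

We call $P$, the groups and the $v_j$ the *labels*. The total number of workers is

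$$N=N_1+(S+2)N_0=\frac{(2H+o(1))\,M}{(1-3\eta)(1-2\gamma-32a)\ln M}. \tag{3}$$

### 3.2 The Decoder

First replace $\pi_j$ by $(1-1/M)\pi_j+\mathbf 1/(KM)$. This increases the log-loss by $o(1)$.

**Correction.** Let $x^0$ be a one-hot guess for a set $F$ that has a pool. Let $A$ be the matrix whose rows are $(B_{ij}r_{ij}^\top)_{j\in F}$ for the workers of that pool, and let $y$ be their scores. To *correct* $x^0$, minimize

$$\frac1{N_0}\|y-Ax\|_1+\alpha\|x-x^0\|_1,\qquad \alpha=M^{a-1/2}, \tag{4}$$

over probability vectors $(x_j)_{j\in F}$. Then round each $x_j$ to its largest coordinate.

The decoder starts by correcting an arbitrary guess on $P$. It then treats $F_1,\dots,F_S$ in $S$ stages. Finally it corrects the combined guess on $[M]$.

**The schedule of stage $s$.** Put

$$v=2^{1-s}v_+,\qquad m=\frac{(1-\delta^2)M}{QL},\qquad \phi=\frac{m(v-v_-)}4\in\Big[\frac{mv}8,\frac{mv}4\Big].$$

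A question is *active* if $j\notin P$ and $v_j\le v$. Within a stage, a question group $J$ stands for its active members.

For $\mu\in\mathbb R_{\ge0}^K$, let $G_j(\mu)$ have independent Gaussian coordinates with means $\mu_k(g_{jk}-\frac12)$ and variances $\mu_k$. Define $\psi_j(\mu)\in[0,1]^K$ by

$$\psi_{jk}(\mu)=E\,(g_{jk}-x_k)^2,\qquad x=\operatorname{softmax}(\ln\pi_j+G_j(\mu)).$$

For the main workers $i$, start from $\tau_i^0=D\phi$ and set

$$\mu_j^t=\frac{D-1}{Q}\sum_i\frac{r_{ij}}{\tau_i^t},\qquad
\tau_i^{t+1}=\phi+\frac{(D-1)m}{M}\sum_{j=1}^M\int_{v_-}^{v}r_{ij}^\top\psi_j(w\mu_j^t)\,dw. \tag{5}$$

The number $\tau_i^t\ge\phi$ predicts the unexplained variance of the score of worker $i$ after $t$ rounds. It does not depend on the labels.

The schedule involves the key and unobserved answers, so the decoder uses an estimate $\hat\tau_i^t$. It runs (5) with $\frac1M\sum_{j=1}^M$ replaced by $\frac1{\delta^2M}\sum_{j\in P}$, and with the corrected pilot answers in place of the true ones.

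**The messages of stage $s$.** We use the following notation.

- $A_{IJ}$ is the matrix with blocks $B_{ij}r_{ij}^\top$ for $i\in I$ and $j\in J$.
- $\Pi_I$ is the orthogonal projection of $\mathbb R^I$ onto the orthogonal complement of the pilot columns $(r_{ijk})_{i\in I}$, for $j\in P$ and $k\le K$.
- $y'_I$ is the score vector of group $I$, minus the points that the decoded answers award on $F_1,\dots,F_{s-1}$.
- $\hat\Lambda_I^t=\operatorname{diag}(1/\hat\tau_i^t)_{i\in I}$.

Starting from $\hat x^0_{J\to I}=\frac12\mathbf 1$, compute along every edge, for $t=0,\dots,T$,

$$\begin{aligned}
\hat z^t_{I\to J}&=\Pi_I\Big(y'_I-\tfrac12A_{IJ}\mathbf 1-\sum_{J'\in\partial I\setminus J}A_{IJ'}\hat x^t_{J'\to I}\Big),\\
\hat x^{t+1}_{J\to I}&=\operatorname{softmax}\Big(\ln\pi_J+\sum_{I'\in\partial J\setminus I}A_{I'J}^\top\Pi_{I'}\hat\Lambda_{I'}^t\hat z^t_{I'\to J}\Big).
\end{aligned} \tag{6}$$

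The softmax acts on each question separately. Let $t_*\le T$ maximize $\sum_i1/\hat\tau_i^t$. For each $J$, fix a neighbor $I(J)$ in advance and round $\hat x^{t_*+1}_{J\to I(J)}$ on $J\cap F_s$. Correcting the resulting guess on $F_s$ completes the stage.

### 3.3 Theoretical Justification

**Theorem 1.** *Fix $K\ge2$, $\lambda\in(0,1]$, $\gamma\in[0,1/2)$, $H>0$ and $\varepsilon>0$. For small enough $a,\eta$ and large $M$, the assignment above uses*

$$N\le\Big(\frac{2H}{1-2\gamma}+\varepsilon\Big)\frac{M}{\ln M}$$

*workers, and the decoder runs in polynomial time. For every key, every $\lambda$-crowd and every prior satisfying (2), the following holds with probability $1-(\ln M)^{-\omega(1)}$. Simultaneously for all score errors with $\sigma\le M^\gamma$, the output is wrong on at most*

$$n_\sigma=(64K\sigma/\lambda)^2$$

*questions. In particular, exact scores give the exact key.*

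*Proof.* The bound on $N$ follows from (3). The decoder uses linear algebra, $O(\ln M)$ linear programs, and polynomially many integrals of fixed dimension. Each integral is needed only to accuracy $v/M$. Hence the running time is polynomial.

The proof uses six claims from Appendix A. We expose first the answers, then the labels, and then the remaining entries of $B$. The exceptional events have total probability $O(1/Q)=(\ln M)^{-\omega(1)}$, and none of them depends on $\xi$.

By Claim 2, correction reduces any $M^{1-3a}$ mistakes to at most $n_\sigma$. Since $|P|\le2\delta^2M$, the corrected pilot answers contain at most $n_\sigma$ mistakes. Assume inductively that the same is true of each of $F_1,\dots,F_{s-1}$, and consider stage $s$.

*Step 1: the schedule makes progress.* Claim 3 states that, for every $\mu\ge0$,

$$\int_0^\infty\mu^\top\psi_j(w\mu)\,dw\le2\ln\frac1{\pi_j^\top g_j}.$$

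Together with (5) and (2), this gives

$$\sum_i\frac{\tau_i^{t+1}-\phi}{\tau_i^t}
=\frac{1-\delta^2}{L}\sum_j\int_{v_-}^v(\mu_j^t)^\top\psi_j(w\mu_j^t)\,dw
\le\frac{(2H+o(1))M}{L}\le(1-2\eta)N_1. \tag{7}$$

This bound holds whatever the workers answer, and it determines the constant in the theorem.

Put $q_t=\frac1{N_1}\sum_i\phi/\tau_i^t$. By (7), the arithmetic mean of the ratios $\tau_i^{t+1}/\tau_i^t$ is at most $1-2\eta+q_t$. So is their geometric mean. If $q_t<\eta$ for all $t\le T$, the geometric mean of the $\tau_i^{T+1}$ would be at most $D\phi(1-\eta)^{T+1}<\phi$, which is impossible. Hence $\max_{t\le T}q_t\ge\eta$. Claim 4 gives $|\hat\tau_i^t-\tau_i^t|=o(\phi)$, and therefore $q_{t_*}\ge\eta/2$.

*Step 2: the predicted error on $F_s$ is negligible.* Take any $t\le T$ with $q_t\ge\eta/2$. At least $\eta N_1/4$ main workers then satisfy $\phi/\tau_i^t\ge\eta/4$. Apply Claim 1 to this set of workers. For all but $O(1)$ questions $j\in F_s$, with true option $k_*$, and for every $k\ne k_*$,

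$$v_j(\mu_{jk_*}^t+\mu_{jk}^t)\ge\frac v2\cdot\frac{D-1}Q\cdot\frac\lambda2\cdot\frac{\eta N_1}4\cdot\frac\eta{4\phi}=\Omega(D).$$

Here we used $\phi\le mv/4$ and $N_1\ge2HQm$. Call the left side $u$. Coordinate $k_*$ of $G_j(v_j\mu_j^t)$ exceeds coordinate $k$ by a Gaussian variable with mean $u/2$ and variance $u$. Since $D\ge\ln^2M$ and $\pi_{jk_*}\ge1/(KM)$, these questions satisfy $\|\psi_j(v_j\mu_j^t)\|_1\le e^{-\Omega(D)}$.

*Step 3: ideal messages achieve the prediction.* Let $W_{IJ}$ have blocks $(B_{ij}-\rho_j)r_{ij}^\top$, and let $\Lambda_I^t=\operatorname{diag}(1/\tau_i^t)_{i\in I}$. For the analysis only, define $x^0_{J\to I}=\frac12\mathbf 1$ and

$$\begin{aligned}
z^t_{I\to J}&=W_{IJ}(g_J-\tfrac12\mathbf 1)+\sum_{J'\in\partial I\setminus J}W_{IJ'}(g_{J'}-x^t_{J'\to I}),\\
x^{t+1}_{J\to I}&=\operatorname{softmax}\Big(\ln\pi_J+\sum_{I'\in\partial J\setminus I}W_{I'J}^\top\Lambda_{I'}^tz^t_{I'\to J}\Big).
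\end{aligned} \tag{8}$$

These messages involve neither $\xi$ nor the outputs of earlier stages. By Claim 5 and Step 2, whenever $q_t\ge\eta/2$, the sum

$$\sum_J\sum_{j\in J\cap F_s}\|g_j-x^{t+1}_{J\to I(J),\,j}\|^2$$

has expectation at most $\delta M^{1+o(1)}$. Apply Markov's inequality with a factor $Q^4=M^{o(1)}$. Outside an event of probability $O(1/Q)$, the sum is at most $\delta M^{1+o(1)}$ for all stages and all such $t$, and in particular for $t_*$.

*Step 4: the actual messages are close to the ideal ones.* Claim 6 gives

$$\|\hat x^{t_*+1}_{J\to I}-x^{t_*+1}_{J\to I}\|^2\le\delta^2M^{1+o(1)}$$

on every edge. There are $Q=M^{o(1)}$ question groups, and each rounding mistake costs at least $1/4$ in squared error. The guess on $F_s$ therefore has at most $\delta M^{1+o(1)}\le M^{1-3a}$ mistakes. Correction leaves at most $n_\sigma$, which completes the induction.

After the last stage there are at most $(S+1)n_\sigma\le M^{1-3a}$ mistakes. The final correction leaves at most $n_\sigma$. □

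## 4 Limits and Consequences

### 4.1 Can Fewer Workers Suffice?

A crowd that guesses uniformly at random is a $\lambda$-crowd for every $\lambda\le2/K$. For these $\lambda$, and so always for binary questions, the constant in Theorem 1 is optimal. The argument is the entropy bound of Erdős and Rényi [1963], which Li and Wang [2021] extended to perturbed counts.

**Theorem 2.** *Fix $K\ge2$, $0<H\le\ln K$ and $0\le\gamma<1/2$. Suppose that a non-adaptive method makes $o(M)$ mistakes with probability $1-o(1)$ on the uniformly guessing crowd, for every key and prior satisfying (2) and all score errors with $\sigma\le M^\gamma$. Then*

$$N\ge\Big(\frac{2H}{1-2\gamma}-o(1)\Big)\frac M{\ln M}.$$

*This remains true if the requester dictates the answers in advance. For $\gamma=0$ it holds with exact scores. If errors up to $\sqrt M$ are allowed, then $N=\Omega(M)$.*

*Proof.* Let all $\pi_j$ equal one distribution of entropy $H'<H$, and draw the $g_j$ independently from it. Then (2) holds with probability $1-o(1)$. Round each score to the nearest multiple of $b=\lfloor M^\gamma\rfloor$, where we allow $\gamma\le1/2$.

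Condition on the assignment and the answers, which are independent of $g$. Each $y_i/b$ is an integer variable of variance $O(M/b^2)$, so its entropy is at most $(\frac12-\gamma)\ln M+O(1)$. By Fano's inequality, the scores must carry $(H'-o(1))M$ nats about $g$. Let $H'$ tend to $H$. □

The distance-based relaxation of Li et al. cannot single out the key at this rate. Fix $K=2$, the assignment and the answers, and take exact scores. A key is the unique point of zero loss only if its score vector is a vertex of the image of the cube $[0,1]^M$. This image is a zonotope with at most $2\sum_{i<N}\binom{M-1}i$ vertices [Cover, 1965]. For $N\le(\frac12-\varepsilon)M$, that is an exponentially small fraction of all keys.

### 4.2 Is a Ranking Enough?

**Corollary 1.** *Fix $K$, $\lambda>0$ and $\varepsilon>0$. Suppose that the answers are independent and each is correct with probability at least $\lambda$. Suppose that, instead of the scores, the requester learns only the order of the workers by number of correct answers, including ties. Then $(2\ln K+\varepsilon)M/\ln M$ non-adaptively assigned workers yield the exact key in polynomial time with probability $1-o(1)$.*

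*Proof.* Split the questions into $\lceil\ln^3M\rceil$ nearly equal blocks, each of size at most $n=\lceil M/\ln^3M\rceil$. Give each block its own workers, assigned as in Theorem 1 with the uniform prior, $\gamma=0$ and $\varepsilon/2$. The failure probabilities sum to $o(1)$. It remains to determine the scores of these workers, which lie in $\{0,\dots,n\}$.

Add one worker with no questions, and fix a list of $\ell=\lceil2n/\lambda\rceil$ questions. Assign each listed question, alone, to $\lceil2\ln M/\lambda\rceil$ new workers. With high probability one of them is right and therefore outranks the idle worker. This reveals the key on the list.

Also give each of $\lceil2(\ell+1)\ln M\rceil$ new workers a uniformly random initial segment of the list. Their scores can now be computed. With high probability each of them would answer at least $n$ listed questions correctly. Each then attains any given score in $\{0,\dots,n\}$ with probability at least $1/(\ell+1)$. So with high probability every such score occurs, and the ties reveal all the unknown scores. Only $O(M/\ln^2M)$ workers were added. □

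### 4.3 Why Are the Assumptions There?

*Control of the assignment is needed.* If everyone answers everything, identical workers provide only one equation.

*Some condition is needed for $K\ge3$.* If nobody chooses either of two options, the scores cannot tell which of the two is true.

*The answers cannot depend on the whole assignment.* Let $K=2$ and $N<M$. By linear algebra over $\mathbb F_2$, some nonempty set $Z$ of questions meets every worker's assigned set in an even number of elements. Let each worker answer a random half of their questions in $Z$ correctly, and choose the first option elsewhere. Flipping the key on $Z$ does not change the distribution of the data. A uniformly random key is then recovered exactly with probability at most $1/2$.

## 5 Related Work

Our starting point is the performance constraint of Li et al. [2020]. Known error rates also serve as constraints in the minimax aggregation of Balsubramani and Freund [2015] and in adversarial label learning [Arachie and Huang, 2019]. Those works optimize predictions for a given table of answers. Karger et al. [2011] design task assignments and decode by message passing, assuming independent errors and a crowd that is better than chance.

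If the requester dictates the answers, the problem becomes coin weighing or Mastermind. With exact scores, the optimal non-adaptive number of queries is $(2+o(1))M\ln K/\ln M$. See Erdős and Rényi [1963], Lindström [1965] and Cantor and Mills [1966] for $K=2$, and Jiang and Polyanskii [2019] for fixed $K$. Theorem 1 reaches this number without choosing any answer. For random pooling designs, Tan et al. [2024] obtain efficient almost-exact recovery from $o(M)$ tests by spatial coupling.

Reconstruction from perturbed counts goes back to Dinur and Nissim [2003]. For errors of size $M^\gamma$, Li and Wang [2021] place the optimal number of weighings between $2$ and $8$ times $M/((1-2\gamma)\log_2M)$, and give an efficient construction with a larger constant. Letting every worker choose the first of two options, Theorem 1 attains the constant $2$ efficiently. Their designs work for all keys at once, whereas ours works for each key with high probability.

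Several of our tools are borrowed.

- Unequal assignment rates play the role of power allocation in multiuser detection [Caire et al., 2004] and sparse superposition codes [Joseph and Barron, 2014].
- Recursion (5) is a state evolution in the sense of Donoho et al. [2009].
- Using girth to obtain independence is due to Gallager [1963].
- Claim 3 is an instance of the relation between mismatched estimation and relative entropy [Verdú, 2010].
- The pilot bound in Claim 6 is a ridge-type column sampling argument, as in Cohen et al. [2017].
- Program (4) is $\ell_1$-penalized least absolute deviation [Wang, 2013].

What is new is the guarantee for uncontrolled answers. It rests on the pilot projection and on inequality (7), which handles workers whose variances evolve in unrelated ways.

## 6 Conclusion

When the requester chooses the assignment and the answers do not depend on it, scores can be decoded in polynomial time at the optimal non-adaptive rate. This holds for every crowd on binary questions, and for $\lambda$-crowds when $K\ge3$ is fixed. A single formula gives both the cost of inaccurate scores and the value of a statistical prior.

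The results are asymptotic, and the construction needs very large $M$. They concern scores on the assigned questions themselves, with errors polynomially smaller than $\sqrt M$. They make no claim about estimates from a short qualification test, or about efficient decoding when everyone answers everything.

## A Proofs

Write $X\lesssim Y$ if $X\le Q^CY$ for a constant $C$ that does not depend on $M$, $s$ or $t$. Since $\ln Q=O((\ln\ln M)^2)$ and $T=O(\ln\ln M)$, we have $Q^{O(T)}=M^{o(1)}$. Such a loss can therefore be incurred in every round. We use repeatedly that

$$D,\ \ln M\lesssim1,\qquad \phi\le Mv\lesssim\phi,\qquad M^\gamma\delta^{-2}\lesssim\sqrt\phi,\qquad v\le\delta^4,\qquad\delta\ge M^{-1/8}.$$

Each probabilistic claim holds outside an event of probability $O(1/Q)$, for all stages at once. By Chernoff's bound we may assume $|P|\le2\delta^2M$. We need two further standard tools.

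*Matrix Bernstein inequality* [Tropp, 2012]. Let $X_i$ be independent centered $d_1\times d_2$ matrices of norm at most $b$. Suppose that $\|\sum EX_iX_i^\top\|$ and $\|\sum EX_i^\top X_i\|$ are at most $\nu$. Then

$$P\Big(\Big\|\sum X_i\Big\|\ge u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2}{2\nu+2bu/3}\Big).$$

*Lindeberg replacement.* Let $U=\sum X_i$ be a sum of independent vectors in fixed dimension, and let $G$ be Gaussian. If the derivatives of $f$ of orders one to three are $O(1)$, then

$$|Ef(U)-Ef(G)|=O\Big(\sum E\|X_i\|^3+\|EU-EG\|+\|\operatorname{Cov}U-\operatorname{Cov}G\|\Big).$$

Say that a set $V$ of workers *covers* question $j$ if, for each wrong option $k$, at least $\lambda|V|/2$ members of $V$ would answer $j$ correctly or with $k$.

**Claim 1.** *Every pool covers every question. Every set of at least $\eta N_1/4$ main workers covers all but $O(1)$ questions.*

*Proof.* By (1) and Chernoff's bound, a fixed set $V$ fails to cover $j$ with probability at most $Ke^{-\lambda|V|/8}$. This proves the first statement. These failures are independent across $j$. So the probability that some set as in the second statement misses $C$ questions is at most

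$$2^{N_1}\big(MKe^{-\lambda\eta N_1/32}\big)^C.$$

For $C=\lceil64/(\lambda\eta)\rceil$, this is $e^{-\Omega(N_1)}$. □

**Claim 2.** *For every pool, every $\xi$ and every guess with at most $M^{1-3a}$ mistakes, correction leaves at most $n_\sigma$ mistakes.*

*Proof.* Condition on the answers and the labels. The rows of $A$ are independent, with entries in $[0,1]$. Symmetrization, the contraction principle and the maximal inequality for Rademacher sums give

$$E\sup_{\|u\|_1\le1}\frac{\big|\|Au\|_1-E\|Au\|_1\big|}{N_0}\le4\sqrt{\frac{2\ln(2KM)}{N_0}}.$$

By Markov's inequality, the supremum is at most $\alpha$ except with probability $M^{-a/2+o(1)}$.

Fix $u=x-g\neq0$ with $x$ feasible. The variable $(Au)_i$ is a constant plus $\frac12\sum_j\pm r_{ij}^\top u_j$, with independent uniform signs. By symmetry and Khintchine's inequality,

$$E|(Au)_i|\ge\frac14\Big(\sum_j(r_{ij}^\top u_j)^2\Big)^{1/2}\ge\frac{\sum_j(r_{ij}^\top u_j)^2}{4\|u\|}.$$

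For question $j$, let $k_*$ be the true option and let $f_k$ be the frequency of option $k$ in the pool. We have $u_{jk}\ge0$ for $k\ne k_*$, and $-u_{jk_*}=\sum_{k\ne k_*}u_{jk}$. Claim 1 therefore gives

$$\sum_kf_ku_{jk}^2\ge\sum_{k\ne k_*}(f_{k_*}+f_k)u_{jk}^2\ge\frac\lambda{2K}\|u_j\|^2.$$

Consequently, for all feasible $x$,

$$\frac{\|Au\|_1}{N_0}\ge\frac{\lambda}{8K}\|u\|-\alpha\|u\|_1.$$

Now let $x$ minimize (4). Let $Z$ be the support of $g-x^0$, so that $|Z|\le2M^{1-3a}$. Comparing the objective at $x$ and at $g$ gives

$$\frac{\|Au\|_1}{N_0}\le2\sigma+\alpha(\|u_Z\|_1-\|u_{Z^c}\|_1).$$

Combining the two bounds,

$$\frac\lambda{8K}\|u\|\le2\sigma+2\alpha\|u_Z\|_1\le2\sigma+3M^{-a/2}\|u\|.$$

Thus $\|u\|\le32K\sigma/\lambda$ for large $M$. A rounding mistake requires $\|u_j\|\ge1/2$, so there are at most $4\|u\|^2\le n_\sigma$ mistakes. □

**Claim 3.** *The map $\psi_j$ is $O(1)$-Lipschitz, and $\int_0^\infty\mu^\top\psi_j(w\mu)\,dw\le2\ln(1/\pi_j^\top g_j)$ for every $\mu\ge0$.*

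*Proof.* For smooth $f$ with bounded derivatives, Gaussian differentiation gives

$$\frac{\partial}{\partial\mu_k}Ef(G_j(\mu))=E\Big[(g_{jk}-\tfrac12)\partial_kf+\tfrac12\partial_k^2f\Big].$$

The derivatives of softmax are bounded uniformly in $\pi_j$, which proves the first statement.

For the second, let $x=\operatorname{softmax}(\ln\pi_j+\cdot)$ and take $f=-\ln(x^\top g_j)\ge0$. Then $\partial_kf=x_k-g_{jk}$ and $\partial_k^2f=x_k(1-x_k)$. For either value of $g_{jk}$, the expression in brackets equals $-\frac12(g_{jk}-x_k)^2$. Hence

$$\frac d{dw}Ef(G_j(w\mu))=-\frac12\mu^\top\psi_j(w\mu).$$

Integrate, using $f\ge0$ and $f(0)=\ln(1/\pi_j^\top g_j)$. □

**Claim 4.** *If $\sigma\le M^\gamma$ and the corrected pilot answers have at most $n_\sigma$ mistakes, then $\kappa_t:=\max_i|\hat\tau_i^t-\tau_i^t|/\phi\le\delta M^{o(1)}$ for all $t\le T$.*

*Proof.* The integrals in (5) lie in $[0,v]$ and do not depend on $P$. By Hoeffding's inequality, replacing their average by $\frac1{\delta^2M}\sum_{j\in P}$ changes it by at most

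$$\frac{v\sqrt M\ln M}{\delta^2M}\le v\delta,$$

except with probability $e^{-\Omega(\ln^2M)}$. This allows a union bound over $i$, $s$ and $t$.

There are three other sources of error in this average.

- Wrong pilot answers contribute at most $vn_\sigma/(\delta^2M)\lesssim v\delta$, because $M^{2\gamma-1}\le\delta^8$.
- Numerical integration contributes $O(v/M)$.
- Using $\hat\tau^t$ for $\tau^t$ changes $w\mu_j^t$ by $\lesssim Mv\kappa_t/\phi\lesssim\kappa_t$, since both schedules are at least $\phi$. By Claim 3, this contributes $\lesssim v\kappa_t$.

As $Dmv\lesssim\phi$, we obtain $\kappa_{t+1}\lesssim\kappa_t+\delta$. Finally, $\kappa_0=0$. □

**Claim 5.** *Given the answers and the labels, for every $t\le T$, every edge and every $j\in J$,*

$$E\|g_j-x^{t+1}_{J\to I,\,j}\|^2\le\|\psi_j(v_j\mu_j^t)\|_1+\delta M^{o(1)}.$$

*Proof.* *The labels.* The schedule does not depend on the labels. Apply Hoeffding's inequality, with a deviation of $\sqrt M\ln M$ times the range of one summand. For all indices simultaneously,

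$$\begin{gathered}
\Big|\frac14\sum_{j\in J}v_j-\phi\Big|\lesssim\delta\phi,\qquad
v\,\Big\|\sum_{i\in I}\frac{r_{ij}}{\tau_i^t}-\frac{\mu_j^t}{D-1}\Big\|\lesssim\delta,\\
\Big|\sum_{j\in J}v_j\,r_{ij}^\top\psi_j(v_j\mu_j^t)-\frac{\tau_i^{t+1}-\phi}{D-1}\Big|\lesssim\delta\phi.
\end{gathered} \tag{9}$$

In each case the subtracted term is the expectation of the sum. Fix labels that satisfy (9).

*The variances.* Let $W_I$ be the concatenation of the $W_{IJ'}$ over $J'\in\partial I$. Write $z^t_{I\to J}=W_Ie$, where $e$ collects the differences in (8). Put $b_{il}=B_{il}-\rho_l$ and $c_{il}=r_{il}^\top e_l\in[-1,1]$. Coordinate $i$ of $z^t_{I\to J}$ is then $z_i=\sum_lb_{il}c_{il}$. Define

$$\omega^t_{i,J}=\sum_lv_lc_{il}^2\le Mv,\qquad d_t=\max_{i,J}\frac{E|\omega^t_{i,J}-\tau_i^t|}\phi,$$

where $J$ ranges over the neighbors of the group of $i$. At $t=0$ all $c_{il}^2$ equal $1/4$, so (9) gives $d_0\lesssim\delta$.

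*Independence.* Fix an edge $J\to I$, and let $\mathcal F$ be generated by the rows of $B$ outside the groups in $\partial J$. Consider an incoming message $x^t_{J'\to I'}$, with $I'\in\partial J\setminus I$ and $J'\ne J$. It depends only on worker groups reached from $J$ by non-backtracking walks of length between $3$ and $2t+1$. The girth exceeds $2T+2$, so none of these groups lies in $\partial J$. The message is thus $\mathcal F$-measurable.

Given $\mathcal F$, the vector added to $\ln\pi_j$ in (8) is therefore a sum of independent terms,

$$U_j=\sum_{I'\in\partial J\setminus I}\ \sum_{i\in I'}\frac{r_{ij}\,b_{ij}z_i}{\tau_i^t}.$$

The same holds for the pair $(U_j,U_l)$.

*Moments.* Split $z_i=b_{ij}c_{ij}+z_i'$. Given $\mathcal F$, the variable $z_i'$ is centered, is independent of $b_{ij}$, and has fourth moment at most $3(Mv)^2+Mv$. For distinct $j,l\in J$, conditionally on $\mathcal F$,

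$$\begin{aligned}
E\,b_{ij}z_i&=v_j(r_{ij}^\top g_j-\tfrac12),&\operatorname{Var}(b_{ij}z_i)&=v_j\omega^t_{i,J}+O(v),\\
\operatorname{Cov}(b_{ij}z_i,b_{il}z_i)&=v_jv_lc_{ij}c_{il},&E|b_{ij}z_i|^3&\lesssim v\phi^{3/2}.
\end{aligned}$$

Put $Y=\frac1{M\phi}\sum_i|\omega^t_{i,J}-\tau_i^t|$, summed over the workers that occur in $U_j$. Then $EY\le d_t$. Using $r_{ij}r_{ij}^\top=\operatorname{diag}(r_{ij})$, $\tau_i^t\ge\phi$ and (9), we obtain three estimates.

- The mean and covariance of $U_j$ differ from those of $G_j(v_j\mu_j^t)$ by $\lesssim\delta+Y$.
- The cross-covariance of $U_j$ and $U_l$ is $\lesssim Mv^2/\phi^2\lesssim1/M$.
- The third moments of the summands total $\lesssim Mv\phi^{-3/2}\lesssim\delta^2$.

Let $f,f'$ be functions whose values and first three derivatives are $O(1)$. Apply Lindeberg replacement to $U_j$. Apply it also to $(U_j,U_l)$, compared with two independent Gaussians having the conditional means and covariances of $U_j$ and $U_l$. This gives

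$$\big|E[f(U_j)\mid\mathcal F]-Ef(G_j(v_j\mu_j^t))\big|\lesssim\delta+Y,\qquad
\big|\operatorname{Cov}(f(U_j),f'(U_l)\mid\mathcal F)\big|\lesssim\delta^2. \tag{10}$$

*The recursion.* For $i\in I$, consider

$$X=\sum_{j\in J}v_j\big(r_{ij}^\top(g_j-x^{t+1}_{J\to I,\,j})\big)^2.$$

By (10), its conditional variance is $\lesssim Mv^2+M^2v^2\delta^2\lesssim\delta^2\phi^2$. By (9) and (10), its conditional mean differs from $(\tau_i^{t+1}-\phi)/(D-1)$ by $\lesssim\phi(\delta+Y)$.

For $J_0\in\partial I$, the quantity $\omega^{t+1}_{i,J_0}$ equals $\frac14\sum_{j\in J_0}v_j$ plus $D-1$ such sums $X$. Hence $d_{t+1}\lesssim d_t+\delta$, and so $d_t\le\delta M^{o(1)}$ for $t\le T$. The first estimate in (10), applied to the squared error, now proves the claim. □

**Claim 6.** *For all $\xi$ with $\sigma\le M^\gamma$, if the pilot and each earlier layer have at most $n_\sigma$ mistakes, then for all $t\le T+1$,*

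$$\Delta_t:=\max_{J\to I}\|\hat x^t_{J\to I}-x^t_{J\to I}\|\le\delta M^{1/2+o(1)}.$$

*Proof.* *The pilot captures the systematic part of the answers.* Let $R_j$ be the $N_1\times K$ matrix with rows $r_{ij}^\top$. Let $R$ and $R_P$ be the concatenations of these matrices over all $j$ and over $P$. Put $\theta=M\ln^2M/\delta^2$ and

$$Y_j=(RR^\top+\theta\,\mathrm{Id})^{-1/2}R_jR_j^\top(RR^\top+\theta\,\mathrm{Id})^{-1/2}.$$

Then $\|Y_j\|\le\delta^2/\ln^2M$ and $\sum_jY_j\preceq\mathrm{Id}$. Matrix Bernstein, with $b=\nu=1/\ln^2M$, shows that

$$\Big\|\sum_j(1-\delta^{-2}1_{j\in P})Y_j\Big\|\le\frac12$$

except with probability $e^{-\Omega(\ln^2M)}$. Rearranging,

$$RR^\top\preceq\theta\,\mathrm{Id}+2\delta^{-2}R_PR_P^\top.$$

Test this inequality on vectors in the range of $\Pi_I$, extended by zero. The submatrix $R_I$ formed by the rows in $I$ then satisfies $\|\Pi_IR_I\|\le\sqrt\theta$.

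*Matrix bounds.* Let $A_I$ be the concatenation of the $A_{IJ}$, and put $C_I=\Pi_IA_I$. The matrix $A_I-W_I$ consists of columns of $R_I$, scaled by factors $\rho_j\le2v$. Hence

$$\|C_I-\Pi_IW_I\|\le2v\sqrt\theta\lesssim\delta\sqrt\phi,\qquad\|W_I\|,\ \|C_I\|\lesssim\sqrt\phi. \tag{11}$$

The bound on $W_I$ is matrix Bernstein with $b=1$, $\nu=Mv$ and $u=\sqrt{Mv}\ln M$.

*The projection loses little.* Fix an ideal message $z=z^t_{I\to J}$ and drop the indices. By the girth condition, its incoming messages do not depend on the rows in $I$. Given those messages, the coordinates of $z$ are independent and centered, with variances $\lesssim\phi$. The projection $\mathrm{Id}-\Pi$ has rank at most $K|P|\lesssim\delta^2M$. Markov's inequality, applied to the squared norms, gives

$$\|(\mathrm{Id}-\Pi)z\|\lesssim\delta\sqrt{\phi M},\qquad\|(\mathrm{Id}-\Pi)\Lambda z\|\lesssim\delta\sqrt{M/\phi}, \tag{12}$$

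except with probability $Q^{-4}$. There are at most $Q^3$ choices of stage, round and edge. The rest of the proof is deterministic.

*Comparison.* Write $z=We$ as before, so that $\|e\|\le\sqrt{KM}$ and $\|z\|\lesssim\sqrt{\phi M}$. The projection removes the pilot's contribution to the scores. Therefore $\hat z=C\hat e+\zeta$, where $\hat e$ is formed from the actual messages and satisfies $\|\hat e-e\|\le\sqrt D\,\Delta_t$.

The vector $\zeta$ is the sum of $\Pi\xi_I$ and the first-stage matrix $C_I$ applied to the errors on earlier layers. That matrix has norm $\lesssim\sqrt M$ by (11), and those errors have squared norm at most $2Sn_\sigma$. Thus

$$\|\zeta\|\lesssim M^\gamma\sqrt M\lesssim\delta\sqrt{\phi M}.$$

From the identity

$$\hat z-z=C(\hat e-e)+(C-\Pi W)e-(\mathrm{Id}-\Pi)z+\zeta,$$

together with (11) and (12), we get $\|\hat z-z\|\lesssim\sqrt\phi\,(\Delta_t+\delta\sqrt M)$. Next,

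$$C^\top\hat\Lambda\hat z-W^\top\Lambda z=C^\top\hat\Lambda(\hat z-z)+C^\top(\hat\Lambda-\Lambda)z+(C-\Pi W)^\top\Lambda z-W^\top(\mathrm{Id}-\Pi)\Lambda z.$$

We have $\|\Lambda\|,\|\hat\Lambda\|\le1/\phi$ and $\|\hat\Lambda-\Lambda\|\le\kappa_t/\phi$. So the right side has norm $\lesssim\Delta_t+(\delta+\kappa_t)\sqrt M$.

The arguments of softmax in (6) and (8) differ by a sum of $D-1$ subvectors of such expressions, and softmax is $1$-Lipschitz. Hence

$$\Delta_{t+1}\lesssim\Delta_t+(\delta+\kappa_t)\sqrt M.$$

Since $\Delta_0=0$, Claim 4 completes the proof. □
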